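# Data Perturbation for General Smooth Losses: The Exact Noise Level and the Optimal Excess Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Data perturbation adds independent noise to the training instances and then runs an unmodified, non-private learner. We determine how much Gaussian noise makes the resulting model differentially private. For every smooth, non-degenerate training procedure, convex or not, the necessary and sufficient standard deviation is $(1+o(1))\,\Gamma/(\mu\sqrt n)$. Here $\Gamma$ is computed from the influence function and $\mu$ is the exact Gaussian-mechanism parameter for $(\epsilon,\delta)$. We then use a privately pre-trained model to shape the noise of each instance. For general smooth losses with a non-degenerate mixed derivative, the excess empirical risk is at most $(4+o(1))\,mG^2\log(1.25/\delta)/(\lambda n^2\epsilon^2)$. This removes the factor $\log n$ from the bound of Kang et al. (2020a), requires quadratic growth in place of strong convexity, and has the optimal order. The required sample size is nearly linear in the dimension.

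## 1. Introduction

Models trained on personal data can reveal that data, and differential privacy (DP) (Dwork et al., 2006a) is the standard protection. For empirical risk minimization (ERM), noise is usually added to the output, the objective or the gradients (Chaudhuri et al., 2011; Kifer et al., 2012; Bassily et al., 2014). In each case the learner has to generate the noise.

Data perturbation moves this task to the data owners. Fukuchi et al. (2017) proved that it matches objective perturbation for quadratic losses, and left other losses open. Kang et al. (2020a) proposed it for general losses. For smooth, strongly convex problems with $m$ parameters they state the excess risk
$$O\!\left(\frac{mG^2\log(1/\delta)\log n}{n^2\epsilon^2}\right),$$
with noise growing as the square root of the number of iterations. Their analysis drops a Taylor remainder and replaces the matrix $\nabla_x\nabla_\theta\ell$ by its norm.

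In this paper we analyze data perturbation without either approximation, and without assuming a quadratic loss or a linear predictor.

- Theorem 1 gives the necessary and sufficient noise level, including its constant, when the data are perturbed once. It covers ERM as well as finitely many gradient steps on a non-convex loss.
- Theorem 2 shows that a single perturbation followed by ordinary ERM has excess risk of order $n^{-2}$, with no factor $\log n$.
- Theorems 3 and 4 analyze a performance improving method. Its excess risk is at most $(2+o(1))G^2\operatorname{tr}(H^{-1})/(n^2\mu^2)$, where $H$ is the Hessian at the optimum. No private algorithm has a better worst-case order.

We need three conditions that Kang et al. do not state: bounded third derivatives, a lower bound on a smallest singular value rather than on a norm, and a minimum sample size. Proposition 1 shows that a single perturbation cannot do without the last two.

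Section 2 fixes notation. Section 3 treats a single perturbation, and Section 4 the performance improving method. Section 5 gives examples and counterexamples, Section 6 discusses related work, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Empirical Risk Minimization

A dataset $D$ consists of $n$ instances $z_i=(x_i,y_i)\in\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^d$ and $\mathcal Y$ is arbitrary. The objective is
$$L(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i),\qquad \theta\in\mathcal C\subset\mathbb R^m,$$
with minimum $L^*$. We write $g=\nabla_\theta\ell$ and $J=\partial_x g\in\mathbb R^{m\times d}$. For $b=(b_1,\dots,b_n)$, the dataset $D+b$ has instances $(x_i+b_i,y_i)$.

The spaces $\mathbb R^d$ and $\mathbb R^m$ carry the Euclidean norm. Products carry the maximum norm, so $\|b\|=\max_i\|b_i\|$. Derivatives carry operator norms.

Our assumptions involve one parameter $K\ge1$. The constants $c,C>0$, and those in $O(\cdot)$ inside proofs, depend only on $K$ and may change between lines. In particular, they do not otherwise depend on $n$, $d$ or $m$.

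### 2.2. Differential Privacy

Two datasets are adjacent if they differ in one instance, features and label included.

**Definition 1.** Random variables $X,X'$ are $(\epsilon,\delta)$-*indistinguishable* if $\Pr[X\in S]\le e^\epsilon\Pr[X'\in S]+\delta$ for every measurable $S$, and likewise with $X,X'$ exchanged. An algorithm is $(\epsilon,\delta)$-DP if its outputs on any two adjacent datasets are $(\epsilon,\delta)$-indistinguishable.

Throughout, $0<\epsilon<1$ and $0<\delta\le\epsilon/40$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For two Gaussians with identity covariance and means at distance $u$, the smallest valid $\delta$ is (Balle & Wang, 2018)
$$\Delta(\epsilon,u)=\Phi\!\left(\frac u2-\frac\epsilon u\right)-e^\epsilon\Phi\!\left(-\frac u2-\frac\epsilon u\right)=\int_0^u\varphi\!\left(\frac\epsilon v-\frac v2\right)dv. \tag{1}$$
It is attained by a half-space, and the integral form follows by differentiating in $u$. Define $\mu=\mu(\epsilon,\delta)$ by $\Delta(\epsilon,\mu)=\delta$. The classical Gaussian mechanism (Dwork & Roth, 2014, Theorem A.1) gives
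$$\mu^{-2}\le 2\log(1.25/\delta)/\epsilon^2. \tag{2}$$

**Lemma 1.** We have $\mu\le\epsilon$. For $0<s\le1$, $\Delta(s\epsilon,s\mu)\le s\delta$, and hence $\mu(s\epsilon,s\delta)\ge s\mu$. For $1\le s\le5/4$, $\Delta(\epsilon,s\mu)\ge s\delta$.

*Proof.* Integrating (1) over $[\epsilon/2,\epsilon]$ gives $\Delta(\epsilon,\epsilon)\ge\epsilon\varphi(2)/2>\epsilon/40$, so $\mu\le\epsilon$. For $v\le\sqrt{2\epsilon}$, the argument $\epsilon/v-v/2$ is non-negative and decreasing. Thus for $s\le1$,
$$\Delta(s\epsilon,s\mu)=s\int_0^\mu\varphi(\epsilon/v-sv/2)\,dv\le s\delta.$$
The last claim holds because the integrand of (1) increases on $(0,\sqrt{2\epsilon}]$. ∎

### 2.3. Perturbation Noise

Fix an accuracy parameter $\eta\in(0,1/10]$ and a number
$$N\ge d+m+\log\frac n{\eta\delta}.$$
For a standard Gaussian vector $\xi$ of dimension at most $N$, let $\bar\xi$ be its projection onto the ball of radius $5\sqrt N$. We call this step clipping.

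We use two standard facts about an $a$-Lipschitz real function $f$ of a standard Gaussian vector. The first is concentration, $\Pr[f-\mathbb Ef>at]\le e^{-t^2/2}$. The second is the Poincaré inequality, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.

Concentration gives $\Pr[\|\xi\|>5\sqrt N]\le e^{-8N}$. So clipping changes one of $n$ such vectors with probability at most
$$\beta:=ne^{-8N}\le\eta\delta/1000.$$

## 3. Differentially Private ERM from a Single Data Perturbation

A *trainer* $\mathcal T$ is a measurable map from datasets to models.

> **Algorithm 1: Single data perturbation**
>
> 1. **Input:** dataset $D$, trainer $\mathcal T$, noise level $\sigma$.
> 2. Draw independent $\xi_i\sim\mathcal N(0,I_d)$ and set $b_i=\sigma\bar\xi_i$.
> 3. **Return** $\theta_{priv}=\mathcal T(D+b)$.

Only the model is released. The perturbed dataset is not claimed to be $(\epsilon,\delta)$-DP.

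### 3.1. Influence Function

We describe a trainer by the equations that its internal state satisfies. For ERM, the state is the model and the equation is $\nabla L=0$. For gradient descent, the state is the whole trajectory (Section 5).

**Definition 2.** The trainer is *$K$-regular at $D$* if there are a finite-dimensional normed space $\Omega$, a linear map $P:\Omega\to\mathbb R^m$ with $\|P\|\le1$, $\Omega$-valued maps $g_1,\dots,g_n$, and a point $\omega^*$ with $\sum_i g_i(\omega^*,z_i)=0$, such that the following hold.

- **(R1)** For every $i$ and $(x,y)\in\mathcal Z$, the map $(\omega,u)\mapsto g_i(\omega,x+u,y)$ is $C^2$ on $\|\omega-\omega^*\|,\|u\|<1/K$. Its value and first two derivatives have norm at most $K$ there.
- **(R2)** The operator $H=\frac1n\sum_i\partial_\omega g_i(\omega^*,z_i)$ is invertible, with $\|H^{-1}\|\le K$.
- **(R3)** Suppose $D'$ equals or is adjacent to $D$, and $\|b\|+1/n\le1/K$. Then $\mathcal T(D'+b)=P\omega$, where $\sum_i g_i(\omega,x_i'+b_i,y_i')=0$ and $\|\omega-\omega^*\|\le K(\|b\|+1/n)$.
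- **(R4)** We have $\Sigma\succeq I_m/K$, where
$$\psi_i(z)=-PH^{-1}g_i(\omega^*,z),\qquad V_i=\partial_x\psi_i(z_i),\qquad \Sigma=\frac1n\sum_iV_iV_i^\top .$$

For ERM, $\psi_i$ and $V_i$ are the two influence functions of Koh & Liang (2017). The first measures the effect of reweighting an instance, and the second the effect of moving its features. When $D'$ replaces $z_j$ by $z_j'$, we compare them through
$$\Gamma=\big\|\Sigma^{-1/2}\big(\psi_j(z_j')-\psi_j(z_j)\big)\big\|. \tag{3}$$

### 3.2. Privacy Guarantees

**Theorem 1.** Let $\mathcal T$ be $K$-regular at $D$, let $D'$ be adjacent to $D$, and let $\Gamma$ be as in (3).

**(a)** The outputs of Algorithm 1 on $D$ and $D'$ are $(\epsilon,\delta)$-indistinguishable if
$$(1+\eta)\frac{\max\{\Gamma,1/K\}}{\mu\sqrt n}\le\sigma\le\frac{\eta}{C\sqrt N}.$$

**(b)** They are not $(\epsilon,\delta)$-indistinguishable if $\Gamma\ge1/K$, $n\ge CN^2/(\eta^2\mu^4)$ and
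$$0<\sigma\le(1-\eta)\frac{\Gamma}{\mu\sqrt n}.$$

Both statements also hold without clipping.

Since $\Gamma\le C$, the interval in (a) is non-empty once $n\ge CN/(\eta^2\mu^2)$. If (a) applies to every adjacent pair, Algorithm 1 is $(\epsilon,\delta)$-DP.

We first join the two datasets by a smooth family.

**Lemma 2.** There is a $C^2$ map $M(b,\tau)$ on $\|b\|,|\tau|<c$, with first and second derivatives bounded by $C$, such that
$$\partial_\tau M(0,0)=\psi_j(z_j')-\psi_j(z_j),\qquad \|n\,\partial_{b_i}M(b,0)-V_i\|\le C\|b\|. \tag{4}$$
If $1/n<c$, then $\mathcal T(D+b)=M(b,0)$ and $\mathcal T(D'+b)=M(b,1/n)$.

*Proof.* Put
$$F(\omega,b,\tau)=\frac1n\sum_i g_i(\omega,x_i+b_i,y_i)+\tau\big[g_j(\omega,x_j'+b_j,y_j')-g_j(\omega,x_j+b_j,y_j)\big].$$
By (R1), the first two derivatives of $F$ are bounded by $C$ in the maximum norm. Choose $c_1<1/K$ so that $\|I-H^{-1}\partial_\omega F\|\le1/2$ whenever $\|\omega-\omega^*\|,\|b\|,|\tau|\le c_1$. Then choose $c\le c_1/(2K)$ so that $\|H^{-1}F(\omega^*,b,\tau)\|<c_1/2$ for $\|b\|,|\tau|<c$.

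The map $\omega\mapsto\omega-H^{-1}F(\omega,b,\tau)$ is a contraction of the closed $c_1$-ball around $\omega^*$. So $F$ has a unique zero $\omega(b,\tau)$ in this ball, and $\|(\partial_\omega F)^{-1}\|\le2K$ there. By the implicit function theorem, $\omega(b,\tau)$ is $C^2$ with derivative $-(\partial_\omega F)^{-1}\partial_{(b,\tau)}F$. This expression and its derivative are bounded by $C$.

Set $M=P\omega$. The derivative formula gives the first part of (4). It also gives $n\,\partial_{b_i}M(b,0)=-P(\partial_\omega F)^{-1}\partial_xg_i$, which is $C$-Lipschitz in $b$ and equals $V_i$ at $b=0$. Finally, (R3) and uniqueness identify $M$ with the output of $\mathcal T$. ∎

*Proof of Theorem 1(a).* We first use unclipped noise $b=\sigma\xi$. Write
$$r=\sigma\sqrt N,\qquad \nu=\frac1{\sigma\sqrt n},\qquad s=\frac1{1+\eta/2}.$$
Then $\nu\le K\mu\le K$ and $1/n=\sigma^2\nu^2\le Cr^2$. By the choice of the constant in the statement, $r/\eta$ is as small as we need.

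*Step 1: reduction to $m$ noise coordinates.* Define $U:\mathbb R^m\to(\mathbb R^d)^n$ by
$$(Ua)_i=V_i^\top\Sigma^{-1/2}a/\sqrt n.$$
Then $U^\top U=I_m$ and $\max_i\|(Ua)_i\|\le C\|a\|/\sqrt n$. Decompose $b=b^\perp+\sigma Ua$, where $a=U^\top\xi$ is standard Gaussian and independent of $b^\perp$. Except with probability $2\beta$, we have $\|b^\perp\|\le Cr$. Fix such a $b^\perp$.

For $\|a\|\le10\sqrt N$ and $0\le\tau\le1/n$, let
$$f_\tau(a)=\frac{\sqrt n}\sigma\,\Sigma^{-1/2}M(b^\perp+\sigma Ua,\tau).$$
Up to a fixed invertible linear map, $f_0(a)$ and $f_{1/n}(a)$ are the two outputs. The derivative is $Df_\tau=\sqrt n\,\Sigma^{-1/2}(\partial_bM)U$, and (4) shows that $\sqrt n\,\Sigma^{-1/2}\partial_bM(0,0)U=I_m$. Lemma 2 therefore yields
$$\|Df_\tau(a)-I\|\le Cr,\qquad \|f_{1/n}(a)-f_0(a)\|\le(\Gamma+Cr)\nu, \tag{5}$$
$$\|Df_\tau(a)-Df_{\tau'}(a')\|\le C\Big(\frac{\sigma}{\sqrt n}\|a-a'\|+|\tau-\tau'|\Big). \tag{6}$$

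*Step 2: a change of noise that cancels the replacement.* Let
$$\mu_+=\frac{(\Gamma+Cr)\nu}{1-Cr}.$$
The lower bound on $\sigma$ gives $\mu_+\le s\mu<1$.

Fix $\|a\|\le5\sqrt N$. By (5), the map $u\mapsto u-f_{1/n}(a+u)+f_0(a)$ is a contraction of the ball $\|u\|\le\mu_+$. Its fixed point $u(a)$ satisfies
$$f_{1/n}(a+u(a))=f_0(a).$$
By the implicit function theorem, $u$ is $C^1$ and $I+Du(a)=Df_{1/n}(a+u(a))^{-1}Df_0(a)$. Since $\sigma\mu_+/\sqrt n\le C/n$, inequality (6) gives
$$\|Du\|\le C/n. \tag{7}$$
In particular, $W(a)=a+u(a)$ is injective on $\|a\|\le5\sqrt N$.

*Step 3: comparison with a translation.* Let $u_0=u(0)$. By (7),
$$\|u(a)-u_0\|\le C\sqrt N/n,\qquad |\log\det DW(a)|\le Cm/n.$$
Write $\gamma$ for the standard Gaussian measure on $\mathbb R^m$ and $\varphi_m$ for its density. For $\|a\|\le5\sqrt N$ we obtain
$$\varphi_m(W(a))\det DW(a)\ge e^{-\zeta}\varphi_m(a+u_0),\qquad \zeta=CN/n.$$
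Moreover, $\zeta=Cr^2\nu^2\le Cr^2\epsilon\le(1-s)\epsilon$.

Given a measurable set $S$, let $E=\{a:\|a\|\le5\sqrt N,\ f_0(a)\in S\}$. Then $f_{1/n}$ maps $W(E)$ into $S$. A change of variables gives $\gamma(W(E))\ge e^{-\zeta}\gamma(E+u_0)$. By (1) and Lemma 1,
$$\gamma(E)\le e^{s\epsilon}\gamma(E+u_0)+\Delta(s\epsilon,s\mu)\le e^{\epsilon}\gamma(W(E))+s\delta.$$

Now add the probability that $\|a\|>5\sqrt N$ and integrate over $b^\perp$. This proves the privacy inequality with additive term $s\delta+3\beta$. Clipping adds at most $(1+e^\epsilon)\beta$. The total is at most $\delta$, because $1-s\ge\eta/3$. Exchanging $f_0$ and $f_{1/n}$ in Steps 2 and 3 proves the reverse inequality. ∎

*Proof of Theorem 1(b).* Again put $r=\sigma\sqrt N$. The hypotheses make $r\sqrt N$ and $1/n$ at most an arbitrarily small constant times $\eta\mu$. Let $h$ be the unit vector along $\Sigma^{-1/2}(\psi_j(z_j')-\psi_j(z_j))$. Consider the statistic
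$$\frac{\sqrt n}\sigma\langle h,\Sigma^{-1/2}\theta_{priv}\rangle,$$
and call its values on $D$ and $D'$, under the same noise, $X$ and $X'$. Lemma 2 gives
$$X'-X\ge\frac{\Gamma-C(r+1/n)}{\sigma\sqrt n}\ge\frac{1-\eta/4}{1-\eta}\,\mu\ge(1+3\eta/4)\mu.$$

Write $X=\langle Uh,\bar\xi\rangle+\rho(\bar\xi)$, where $\bar\xi=(\bar\xi_1,\dots,\bar\xi_n)$. By (4), each of the $n$ blocks of $\nabla\rho$ has norm at most $Cr/\sqrt n$. Hence $\rho(\bar\xi)$ is a $Cr$-Lipschitz function of $\xi$ in the Euclidean norm. Except with probability $2\beta$, it lies within $Cr\sqrt N\le\eta\mu/8$ of its mean.

Let $Z=\langle Uh,\xi\rangle\sim\mathcal N(0,1)$ and $t_0=\mathbb E\rho+\eta\mu/8$. Except with probability $3\beta$,
$$X\le t_0+Z,\qquad X'\ge t_0+Z+(1+\eta/2)\mu.$$
Choose the threshold $t$ that attains (1) for this shift. By Lemma 1,
$$\Pr[X'>t_0+t]-e^\epsilon\Pr[X>t_0+t]\ge\Delta(\epsilon,(1+\eta/2)\mu)-12\beta\ge(1+\eta/2)\delta-12\beta.$$
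This exceeds $\delta+4\beta$, which proves the claim with or without clipping. ∎

### 3.3. Excess Empirical Risk

From now on, the trainer minimizes the objective of its input over a compact convex set $\mathcal C$. Let $G,\lambda,w\in[1/K,K]$.

- **(A1)** The map $g$ is $C^2$ in $(\theta,x)$. Its value and first two derivatives are bounded by $K$ for $\theta\in\mathcal C$ and $x$ within distance $1/K$ of $\mathcal X$. Also, $\|g(\theta,z)-g(\theta,z')\|\le2G$ for $\theta\in\mathcal C$ and $z,z'\in\mathcal Z$.
- **(A2)** The objective $L$ has a minimizer $\theta^*$ whose $1/K$-neighborhood lies in $\mathcal C$, and $L(\theta)-L^*\ge\frac\lambda2\|\theta-\theta^*\|^2$ on $\mathcal C$.
- **(A3)** The matrix $Q=\frac1n\sum_iJ(\theta^*,z_i)J(\theta^*,z_i)^\top$ satisfies $Q\succeq w^2I$.

The last part of (A1) holds for $G$-Lipschitz losses. The growth condition in (A2) follows from $\lambda$-strong convexity, but does not require convexity. It implies $H=\nabla^2L(\theta^*)\succeq\lambda I$.

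**Lemma 3.** Assume (A1) and (A2). Let $D'$ equal or be adjacent to $D$, let $\|b\|+1/n\le c$, and let $\tilde L$ be the objective of $D'+b$.

1. $\tilde L$ has a unique minimizer $\hat\theta$. It satisfies $\nabla\tilde L(\hat\theta)=0$, $\nabla^2\tilde L(\hat\theta)\succeq\lambda I/2$ and $\|\hat\theta-\theta^*\|\le C(\|b\|+1/n)$.
2. For two such objectives, $\|\hat\theta_1-\hat\theta_2\|\le\frac2\lambda\sup_{\mathcal C}\|\nabla\tilde L_1-\nabla\tilde L_2\|$.
3. If $D'=D$ and $v=\nabla\tilde L(\theta^*)$, then $\|\hat\theta-\theta^*\|\le2\|v\|/\lambda$ and
$$L(\hat\theta)-L^*\le\tfrac12(1+C\|b\|)\,v^\top H^{-1}v. \tag{8}$$

*Proof.* On $\mathcal C$, the gradient and Hessian of $\tilde L-L$ have norm at most $K\|b\|+2K/n$. Any minimizer $\hat\theta$ therefore satisfies
$$\tfrac\lambda2\|\hat\theta-\theta^*\|^2\le(L-\tilde L)(\hat\theta)-(L-\tilde L)(\theta^*)\le(K\|b\|+2K/n)\|\hat\theta-\theta^*\|.$$
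For small $c$, it lies inside the ball of radius $\min\{1,\lambda\}/(4K)$ around $\theta^*$, on which $\nabla^2\tilde L\succeq\lambda I/2$. Strong convexity on this ball gives items 1 and 2, and the first part of item 3.

In item 3 we have $\|v\|\le K\|b\|$. Hence $0=v+\bar H(\hat\theta-\theta^*)$ for an averaged Hessian $\bar H=H+O(\|b\|)$. Taylor's formula gives
$$L(\hat\theta)-L^*=\tfrac12(\hat\theta-\theta^*)^\top\big(H+O(\|b\|)\big)(\hat\theta-\theta^*).$$
Substituting $\hat\theta-\theta^*=-\bar H^{-1}v$ and using $I/K\preceq H\preceq KI$ proves (8). ∎

Let $B$ bound the norm of the Laplacian in $x$ of $g(\theta^*,x,y)$ on the region in (A1).

**Theorem 2.** Assume (A1)–(A3) and $n\ge CN/(\eta^2\mu^2)$. Run Algorithm 1 with
$$\sigma=(1+\eta)\frac{2G}{w\mu\sqrt n}.$$
Its output on $D$ is $(\epsilon,\delta)$-indistinguishable from its output on every adjacent dataset. It is thus $(\epsilon,\delta)$-DP if (A2) and (A3) hold for all datasets. Moreover,
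$$\mathbb E[L(\theta_{priv})-L^*]\le(1+\eta)\left(\frac{\sigma^2\operatorname{tr}(H^{-1}Q)}{2n}+\frac{\sigma^4B^2}{8\lambda}\right). \tag{9}$$

*Proof.* In Definition 2 take $\Omega=\mathbb R^m$, $P=I$ and $g_i=g$. Then $\Sigma=H^{-1}QH^{-1}$. By Lemma 3, the trainer is $K'$-regular for some $K'\ge K^2$ depending only on $K$. The Hessian cancels in (3):
$$\Gamma=\|Q^{-1/2}(g(\theta^*,z_j')-g(\theta^*,z_j))\|\le2G/w. \tag{10}$$
Theorem 1(a) now gives the privacy claim.

For the risk, let $r=\sigma\sqrt N$ and
$$v=\frac1n\sum_i\big[g(\theta^*,x_i+\sigma\bar\xi_i,y_i)-g(\theta^*,z_i)\big].$$
By the divergence theorem, the mean of a function over a sphere of radius $t$ has $t$-derivative equal to $t/d$ times the mean of its Laplacian over the ball. So each spherical mean of $g$ differs from its central value by at most $Bt^2/(2d)$. The noise is rotation invariant and $\mathbb E\|\bar\xi_i\|^2\le d$, so $\|\mathbb Ev\|\le\sigma^2B/2$.

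Independence and the Poincaré inequality give
$$\mathbb E\|H^{-1/2}(v-\mathbb Ev)\|^2\le\frac{\sigma^2}{n^2}\sum_i\Big(\|H^{-1/2}J(\theta^*,z_i)\|_F+Cr\sqrt m\Big)^2\le(1+Cr)\frac{\sigma^2\operatorname{tr}(H^{-1}Q)}n.$$
The last step uses $\operatorname{tr}(H^{-1}Q)\ge m/C$. Inserting both estimates into (8) proves (9). ∎

**Remark 1.** An exact solver is not needed. Suppose a solver gets within distance $\alpha$ of the minimizer, and round its output to a uniformly shifted grid of mesh $h$. The result equals the rounded minimizer except with probability $\sqrt m\,\alpha/h$. So $\delta$ grows by at most $4\sqrt m\,\alpha/h$, and the model moves by at most $\alpha+\sqrt m\,h$. Both can be made negligible, and running more iterations never requires more noise.

## 4. Performance Improving Method

Both terms of (9) are of order $n^{-2}$. The first depends on the conditioning of $Q$, and the second is a bias that can grow with $d$. In this section we remove both effects while leaving the trainer unchanged.

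As in Kang et al. (2020a), the noise of each instance depends on its mixed derivative at the current model. We use the following per-instance form of (A3), which implies $m\le d$.

- **(A3′)** $J(\theta,z)J(\theta,z)^\top\succeq w^2I$ for all $\theta\in\mathcal C$ and $z\in\mathcal Z$.

### 4.1. Shaping the Noise

Given a model $\tilde\theta\in\mathcal C$ and a noise level $\sigma$, define
$$A(z)=J(\tilde\theta,z)^\top\big(J(\tilde\theta,z)J(\tilde\theta,z)^\top\big)^{-1}.$$
Then $J(\tilde\theta,z)A(z)=I_m$ and $\|A(z)\|\le1/w$. With $\xi\sim\mathcal N(0,I_m)$, choose a centering vector $p(z)\in\mathbb R^m$ such that
$$\mathbb E\,g\big(\tilde\theta,\ x+A(z)(p(z)+\sigma\bar\xi),\ y\big)=g(\tilde\theta,z). \tag{11}$$

When $r=\sigma\sqrt N\le c$, equation (11) has exactly one solution with $\|p(z)\|\le r$. To see this, consider
$$p\mapsto p-\mathbb E\,g(\tilde\theta,x+A(z)(p+\sigma\bar\xi),y)+g(\tilde\theta,z).$$
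Its derivative is $O(r)$ on the ball $\|p\|\le r$. Its value at zero is $O(r^2)$, because $\mathbb E\bar\xi=0$. So it is a contraction of that ball.

Each data owner can compute $A(z)$ and $p(z)$ from their own instance and the public model $\tilde\theta$.

### 4.2. The Algorithm

Let $R=\lceil\log_2n\rceil$ and $N=d+m+\log\frac{nR}{\eta^2\delta}$. Set $s_t=\eta/R$ for $0\le t<R$ and $s_R=1-\eta$. The noise levels are
$$\sigma_t=(1+\eta)^2\frac{2G}{s_t\mu\sqrt n}\quad(1\le t\le R),\qquad \sigma_0=(1+\eta)^2\frac{2G}{w s_0\mu\sqrt n}.$$

> **Algorithm 2: Performance improving data perturbation**
>
> 1. **Input:** dataset $D$, ERM trainer $\mathcal T$.
> 2. Obtain $\theta^{(0)}$ from Algorithm 1 with noise level $\sigma_0$.
> 3. **For** $t=1,\dots,R$:
>    - Compute $A(z_i)$ and $p(z_i)$ for $\tilde\theta=\theta^{(t-1)}$ and $\sigma=\sigma_t$.
>    - Draw independent $\xi_i\sim\mathcal N(0,I_m)$ and set $b_i=A(z_i)(p(z_i)+\sigma_t\bar\xi_i)$.
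>    - Set $\theta^{(t)}=\mathcal T(D+b)$.
> 4. **Return** $\theta_{priv}=\theta^{(R)}$.

We assume
$$n\ge\frac{CNR^2}{\eta^4\mu^2}. \tag{12}$$
For fixed $K$ and $\eta$, this reads $n=\tilde\Omega(d/\epsilon^2)$. Write $\bar\sigma=\max_t\sigma_t$ and $\bar r=\bar\sigma\sqrt N$. By (12), $\bar r/\eta$ is as small as we need. We also have $1/n\le C\bar r$ and $N\le n$.

### 4.3. Privacy Guarantees

**Theorem 3.** Assume (A1), (A2), (A3′) and (12). The sequences $(\theta^{(0)},\dots,\theta^{(R)})$ produced on $D$ and on any adjacent dataset are $(\epsilon,\delta)$-indistinguishable. If (A2) holds for all datasets, Algorithm 2 is $(\epsilon,\delta)$-DP.

*Proof.* Fix an adjacent dataset $D'$. Every perturbation in the algorithm has norm at most $C\bar r$. By Lemma 3, every model that can occur on $D$ or $D'$ is within $C\bar r$ of $\theta^*$.

Round 0 is $(s_0\epsilon,s_0\delta)$-indistinguishable by (10), Lemma 1 and Theorem 1(a).

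For round $t\ge1$, fix any possible preceding model $\tilde\theta$. Regard an instance $z=(x,y)$ as having feature $0\in\mathbb R^m$ and label $z$, with loss
$$\ell^\sharp(\theta,u,z)=\ell\big(\theta,\ x+A(z)(p(z)+u),\ y\big).$$
The round is then exactly Algorithm 1 for $\ell^\sharp$.

Let $\theta^\sharp$ be the minimizer on $D$ at $u=0$. It is within $C\bar r$ of both $\theta^*$ and $\tilde\theta$. Condition (R1) follows from (A1), and (R2) and (R3) follow from items 1 and 2 of Lemma 3, with constants depending only on $K$. The mixed derivative of instance $i$ is
$$J\big(\theta^\sharp,x_i+A(z_i)p(z_i),y_i\big)A(z_i)=I_m+O(\bar r).$$
Thus (R4) holds, and the computation in (10) gives
$$\Gamma\le(1+C\bar r)(2G+C\bar r)\le(1+\eta)2G.$$
By Lemma 1 and Theorem 1(a), the round is $(s_t\epsilon,s_t\delta)$-indistinguishable for every possible history. Since $\sum_ts_t=1$, basic adaptive composition finishes the proof. ∎

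### 4.4. Utility

**Theorem 4.** Under the assumptions of Theorem 3,
$$\mathbb E[L(\theta_{priv})-L^*]\le(1+10\eta)\frac{2G^2\operatorname{tr}(H^{-1})}{n^2\mu^2}\le(1+10\eta)\frac{4mG^2\log(1.25/\delta)}{\lambda n^2\epsilon^2}. \tag{13}$$

*Proof.* Consider round $t\ge1$, conditionally on $\tilde\theta=\theta^{(t-1)}$. Let
$$v_t=\frac1n\sum_i\big[g(\theta^*,x_i+b_i,y_i)-g(\theta^*,z_i)\big].$$
By (11), the same expression evaluated at $\tilde\theta$ has mean zero. Subtracting it and using $\|\partial_\theta\partial_xg\|\le K$ gives
$$\|\mathbb E[v_t\mid\tilde\theta]\|\le C\sigma_t\sqrt N\,\|\tilde\theta-\theta^*\|. \tag{14}$$
For every value of the noise, $J(\theta^*,x_i+b_i,y_i)A(z_i)=I_m+O(\bar r)$. Independence and the Poincaré inequality give
$$\mathbb E\Big[\big\|H^{-1/2}(v_t-\mathbb E[v_t\mid\tilde\theta])\big\|^2\ \Big|\ \tilde\theta\Big]\le(1+C\bar r)\frac{\sigma_t^2\operatorname{tr}(H^{-1})}n. \tag{15}$$

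Let $e_t=(\mathbb E\|\theta^{(t)}-\theta^*\|^2)^{1/2}$. By Lemma 3, (14) and (15),
$$e_t\le C\bar\sigma\sqrt{m/n}+C\bar r\,e_{t-1}\le C\bar\sigma\sqrt{m/n}+e_{t-1}/2.$$
We have $e_0\le C\bar\sigma\sqrt N$, $2^{-R}\le1/n$ and $N\le n$. Hence $e_{R-1}\le C\bar\sigma\sqrt{m/n}$.

In the last round, the bias (14) therefore has mean square at most $C\bar r^2\sigma_R^2m/n$. Since $\operatorname{tr}(H^{-1})\ge m/K$, inequalities (8) and (15) yield
$$\mathbb E[L(\theta_{priv})-L^*]\le(1+C\bar r)\frac{\sigma_R^2\operatorname{tr}(H^{-1})}{2n}\le\frac{(1+\eta)^5}{(1-\eta)^2}\cdot\frac{2G^2\operatorname{tr}(H^{-1})}{n^2\mu^2}.$$
The prefactor is convex in $\eta$, equals 1 at $\eta=0$, and is below 2 at $\eta=1/10$. So it is at most $1+10\eta$. The second inequality in (13) follows from (2) and $H\succeq\lambda I$. ∎

**Remark 2.** The order in (13) is optimal. The loss $\frac12\|\theta-x\|^2$ on the unit ball of data satisfies our assumptions with an absolute $K$. For this loss and $\delta=o(1/n)$, every private algorithm has worst-case excess risk $\Omega(\min\{1,m/(n^2\epsilon^2)\})$ (Bassily et al., 2014). The factor $\log(1/\delta)$ is also necessary in the parameter range of Steinke & Ullman (2016). For this loss, the first bound in (13) is $1+10\eta$ times the risk of the exactly calibrated Gaussian mechanism.

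Table 1 compares the methods, suppressing $G$, $\lambda$ and the size of the parameter set.

*Table 1. Guarantees for data perturbation.*

| Method | Problem class | Perturbations | Excess empirical risk |
|---|---|---|---|
| Fukuchi et al. (2017) | convex quadratic | one | $O\big(\frac{\sqrt{m\log(1/\delta)}}{n\epsilon}\big)$ |
| Kang et al. (2020a), first-order analysis | smooth, strongly convex | one per iteration | $O\big(\frac{m\log(1/\delta)\log n}{n^2\epsilon^2}\big)$ |
| Theorem 2 | (A1)–(A3) | one | bound (9), of order $n^{-2}$ |
| Theorem 4 | (A1), (A2), (A3′) | $\lceil\log_2n\rceil+1$ | $O\big(\frac{m\log(1/\delta)}{n^2\epsilon^2}\big)$ |

## 5. Examples and Counterexamples

**Gradient descent on a non-convex loss.** Fix $\theta_0$, a step size $\alpha$ and batches $B_1,\dots,B_T$ of size $qn$. Let $\omega=(\theta_1,\dots,\theta_T)$ and $P\omega=\theta_T$. Define the $t$-th block of $g_i$ as
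$$\frac{\theta_t-\theta_{t-1}}\alpha+\frac{\mathbf 1[i\in B_t]}q\,g(\theta_{t-1},z).$$
The equation $\sum_ig_i=0$ is the mini-batch recursion, and $H$ is block triangular with diagonal $I/\alpha$.

Suppose $g$ and its first two derivatives are bounded. Induction over $t$ then gives (R1)–(R3), with $K$ depending only on these bounds and on $T,\alpha,q$. So whenever (R4) holds, Theorem 1 determines the noise needed by the first algorithm of Kang et al. (2020a), for a fixed initialization and fixed batches.

**Robust location estimation.** For $\ell=\phi(\theta-x)$ we have $J=-\nabla^2\phi$. Hence $Q\succeq H^2\succeq\lambda^2I$, and (A3) follows from (A2) even if $\phi$ is non-convex. For $\phi(u)=\sqrt{1+\|u\|^2}$, with $\mathcal X$ and $\mathcal C$ the balls of radii 1 and 2, all our assumptions hold for every dataset with an absolute $K$.

**Public instances.** Condition (A3) concerns an average. If half of the instances are public and satisfy the inequality in (A3′), then $Q\succeq w^2I/2$ whatever the private half contains.

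**Proposition 1.** Consider Algorithm 1 with the ERM trainer and without clipping.

**(a)** There is a smooth, strongly convex loss with $\|J\|\ge1$ everywhere for which $(\epsilon,\delta)$-DP forces $\sigma^2\ge1/(8\log(6n))$.

**(b)** Let $\epsilon\le1/3$ and $\delta\le\epsilon^2$. For every $d$, there is a loss satisfying (A1), (A2) and (A3′) for all datasets, with an absolute $K$, that has the following property. If some $\sigma$ gives $(\epsilon,\delta)$-DP and expected excess risk at most $1/8$ on every dataset, then $n\ge cd/\epsilon^2$.

*Proof.* (a) Let $\ell=\frac12\|\theta-(x,\phi(x))\|^2$ on $\theta\in\mathbb R^2$, with $\mathcal X=[0,1]$. Here $\phi$ is smooth, zero for $x\le1/2$ and positive for $x>1/2$. On the all-zero dataset, the second coordinate of the model is positive with probability at most $ne^{-1/(8\sigma^2)}$. After one instance is replaced by 1, this probability is at least $1/2$. Privacy forces $ne^{-1/(8\sigma^2)}\ge(1/2-\delta)/e\ge1/6$.

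(b) Let $\mathcal X$ and $\mathcal C$ be the balls of radii 1 and 4 in $\mathbb R^d$. Take
$$\ell=\tfrac12\|\theta-\phi(x)\|^2,\qquad \phi(x)=\chi(\|x\|^2)\,x,$$
where $\chi$ is smooth, takes values in $[0,1]$, equals 1 on $[0,4]$ and vanishes on $[9,\infty)$. The model is $\frac1n\sum_i\phi(x_i+\sigma\xi_i)$.

Let every instance equal a unit vector $h$. The risk bound forces $\mathbb E\langle h,\phi(h+\sigma\xi)\rangle\ge1/2$. Since $\|\phi\|\le3$, and $\phi$ vanishes outside the ball of radius 3, we get $\Pr[\sigma\|\xi\|\le4]\ge1/6$. The chi-square bound $\Pr[\|\xi\|^2\le td]\le(et)^{d/2}$ then gives $\sigma^2d\le C$.

Replace one instance by $-h$. As $\phi$ is odd, the mean of $\langle h,\theta_{priv}\rangle$ changes by some $a\ge1/n$. On both datasets its variance is at most $C\sigma^2/n$, by the Poincaré inequality.

Let $f,f'$ be its two densities with respect to a common measure. Privacy gives $|f-f'|\le(e^\epsilon-1)\min\{f,f'\}+k$, where $0\le k\le f+f'$ and $\int k\le2\delta$. Therefore
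$$\int\frac{(f-f')^2}{f+f'}\le(e^\epsilon-1)^2+4\delta\le7\epsilon^2.$$
The Cauchy–Schwarz inequality, centered at the midpoint of the two means, gives $a^2\le7\epsilon^2(C\sigma^2/n+a^2/2)$. Since $\epsilon\le1/3$, we obtain $n\ge c/(\epsilon^2\sigma^2)\ge cd/\epsilon^2$. ∎

Part (a) shows that a lower bound on the norm of the mixed derivative cannot replace (A3). Part (b) shows that the sample size in Theorem 2 is optimal for Algorithm 1 up to logarithmic factors.

## 6. Related Work

Output and objective perturbation for ERM are due to Chaudhuri et al. (2011), and Gaussian objective perturbation to Kifer et al. (2012). Comparing the noise values that lead to the same model, as we do in Theorem 1, is their idea. Watkins & Arora (2026) study finitely many gradient steps on a linearly perturbed objective. Near-optimal rates for a learner that adds its own noise go back to Bassily et al. (2014). Our contribution concerns what is achievable when only the data are perturbed.

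The closest rigorous result is that of Fukuchi et al. (2017). They already use noise of order $n^{-1/2}$, added to the coefficients of a quadratic loss, and reduce the analysis to objective perturbation. Building central noise from small individual shares appears in Dwork et al. (2006b). Kang et al. (2020a; 2020b) treat general losses through a first-order approximation. The pre-trained model and the instance-dependent noise of Algorithm 2 come from Kang et al. (2020a). The right inverse $A(z)$ and the centering (11) replace their scalar rescaling.

The bias caused by input noise is classical (Bishop, 1995). Dufraiche et al. (2026) correct it inside the learner under local privacy, whereas we correct it in the noise. Avella-Medina (2021) uses influence functions to calibrate output noise, and Wang (2019) studies privacy for a fixed dataset and instance. Conditioning a Gaussian vector on all but finitely many directions is the stratification method of Davydov et al. (1998). We know of no earlier determination of the exact data-noise level for general smooth trainers.

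## 7. Conclusions

For a smooth, non-degenerate trainer, the privacy provided by Gaussian data perturbation is governed by the influence ratio $\Gamma$. Noise of standard deviation $\Gamma/(\mu\sqrt n)$ is necessary and sufficient to first order. Once the noise is shaped by a private pre-trained model, ordinary ERM on the perturbed data attains the optimal excess risk for general smooth losses satisfying (A1), (A2) and (A3′). It remains open whether (13) can be obtained from a single perturbation, or under the averaged condition (A3) alone.
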